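# Coded Layouts for Worst-Case Sampling from Large Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based query engines pay for each block they read. For a worst-case query, however, a block of a plainly stored table is worth only one sample. We determine how much redundant storage can change this.

Suppose a table may be stored in any lossless encoding of $\rho$ times its size. A query is an arbitrary predicate, which may depend on the layout but can be evaluated only on decoded rows. For sufficiently large blocks, tables and row widths, the optimal number of reads for estimating its selectivity to within a small $\varepsilon$ is
$$\Theta\!\left(\frac{\log\left(1+(\rho-1)/\varepsilon^2\right)}{\log\rho}\right),$$
with absolute constants. Any fixed $\rho>1$ thus lowers the cost from $\varepsilon^{-2}$ to $\log(1/\varepsilon)$. With constantly many uncoded copies, the cost stays polynomial.

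For fixed $\rho>1$, the upper bound uses blocks of $\exp(O(\log^3(1/\varepsilon)))$ rows, regardless of the table size. Blocks of $\mathrm{poly}(1/\varepsilon)$ rows suffice for $O(\varepsilon^{-c})$ reads, for any fixed $c>0$. The lower bound covers all block sizes, nonlinear encodings and adaptive algorithms. As an application, top-$k$ histogram matching needs only logarithmically many reads of quasi-polynomially large blocks.

## 1 Introduction

Approximate query processing is usually analyzed as though rows were drawn independently, but storage devices deliver whole blocks. Macke, Zhang, Huang and Parameswaran [1] list this mismatch among the main obstacles to interactive histogram matching. Their FastMatch system shuffles the table once and then samples by scanning. This works for queries chosen independently of the shuffle, but that independence can be lost.

*Example: A Backfilled Column.* Dana shuffles a table of support tickets and later has the tickets labeled. The job proceeds in storage order and hands each block to a different reviewer. Reviewers have different habits, so labels within a block are correlated. When Dana plots the labels, a block of a million tickets may be about as informative as one random ticket.

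**The Need for Worst-Case Layouts.** We ask for one fixed layout that is good for every table and every query, with probability taken only over the coins used at query time. Such a guarantee survives arbitrary updates and arbitrarily long adaptive sessions. With one plain copy of a large table, it costs $\Theta(\varepsilon^{-2})$ reads, however large the blocks are. Storage systems already spend space on parity for fault tolerance, so we ask what that space can do for sampling.

**Key Research Challenges.**

*1. Turning Parity into Accuracy.* Parity symbols can be decoded only together with the right data symbols. The rows recovered this way form a highly structured sample.

*2. Keeping Blocks Bounded.* The natural multidimensional layouts have blocks that grow with the table.

*3. Ruling Out Better Codes.* In a general encoding, every block may depend on every row. A lower bound cannot simply count copies.

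**Our Contributions.** Write the storage ratio as $\rho=1+\eta$. For $m\ge1$, define
$$\tau(m,\rho)=\frac{\log(1+\eta m)}{\log(1+\eta)},\qquad \tau(m,1)=m .$$
When $\tau$ is an integer, $1+\rho+\dots+\rho^{\tau-1}=m$. We show that $\Theta(\tau)$ reads of large blocks are worth $m$ independent rows.

*1. A Coded Sampler.* Our algorithm, BoxSample, attains the worst-case variance of $m$ independent rows with $O(\tau)$ nonadaptive reads. It needs blocks of $(2\rho m)^{O(\rho^2\tau^2)}$ rows and rows of at least $\log_2(9m)$ bits (Theorem 2). With $\kappa$ parity symbols per stripe of fixed length, polynomially large blocks give $O(m^{1/(\kappa+1)})$ reads (Corollary 1).

*2. A Matching Lower Bound.* Every lossless encoding requires $\Omega(\tau(\varepsilon^{-2},\rho))$ reads for small error $\varepsilon$ (Theorem 3). This assumes that queries are evaluated only on decoded rows, that rows are wide enough, and that the table fills at least $\mathrm{poly}(1/\varepsilon)$ blocks. Uncoded layouts of fixed overhead need exponentially more reads (Corollary 2).

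*3. Histogram Matching.* For fixed $\rho>1$ and quasi-polynomially large blocks, the guarantees of [1] can be met with logarithmically many reads. The dependence on $\varepsilon$ is optimal (Theorem 4).

These are asymptotic results. The block sizes in our upper bounds are far beyond practical ones, and we report no experiments.

**Related Work.** The closest work is by Narayanan, Rozhoň, Tětek and Thorup [3], who give instance-optimal block samplers for a given plain layout. Those samplers adapt to the variance between blocks, and their worst-case cost remains of order $\varepsilon^{-2}$. We know of no earlier use of erasure codes to reduce sampling error. Our construction combines Smolyak's cubature formula [6] with the matrix groups of Ershov and Jaikin-Zapirain [8] and Kaufman and Oppenheim [9].

**Outline.** Section 2 defines the model. Section 3 presents BoxSample, and Section 4 proves its optimality. Section 5 treats histogram matching, and Section 6 discusses further related work.

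## 2 Problem Formulation

| Symbol | Meaning |
|---|---|
| $N,\ w$ | number of rows, bits per row |
| $B,\ n$ | block capacity in rows, number of stored blocks |
| $\rho=1+\eta$ | storage ratio |
| $t,\ m$ | block reads, effective sample size |
| $L,\ \kappa,\ R=L+\kappa$ | data, parity and total symbols per stripe |
| $\alpha,\ D=\alpha R$ | copies of each symbol, number of files |

*Table 1: Notation.*

### 2.1 Layouts and Queries

A table is a vector $x\in\Sigma^N$, where $\Sigma=\{0,1\}^w$. We assume $N\ge B$ throughout.

**Definition 1 (Layout).** A layout with storage ratio $\rho$ is an injective map $\mathrm{Enc}:\Sigma^N\to(\Sigma^B)^n$ with $n\le\rho N/B+2$. Its $n$ outputs are the *blocks*.

The additive 2 allows for rounding.

**Definition 2 (Recovered Rows).** Let $T$ be a set of blocks. Row $e$ belongs to $\mathrm{Rec}_x(T)$ if every table whose encoding agrees with $\mathrm{Enc}(x)$ on $T$ has $e$th row $x_e$.

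A *query* assigns a real number $f_e$ to each row. An algorithm that has read $T$ may learn $f_e$ exactly when $e\in\mathrm{Rec}_x(T)$. One can think of $f$ as a user-defined function that must be run on the actual row. Reads may be adaptive, and only reads are charged. The goal is to estimate $\bar f=\frac1N\sum_ef_e$.

### 2.2 Guarantee and Problem Statement

**Guarantee 1 (Effective Sample Size $m$).** For every table and query, the estimate is unbiased and has variance at most $\frac1m\cdot\frac1N\sum_ef_e^2$.

The average of $m$ independent uniform rows satisfies this guarantee.

**Problem 1 (Worst-Case-Count).** Choose a layout and an algorithm making at most $t$ reads. For every table and every $\{0,1\}$-valued query, the output must be within $\varepsilon$ of $\bar f$ with probability at least $2/3$. Minimize $t$.

By Chebyshev's inequality, Guarantee 1 with $m=3/\varepsilon^2$ solves Problem 1. Note that $1\le\tau(m,\rho)\le m$ and $\tau(3m,\rho)\le3\tau(m,\rho)$.

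## 3 The BoxSample Algorithm

### 3.1 Algorithm Outline

Consider first a table whose rows are paired, with one pair $(a,b)$ at each point of a three-dimensional array. Store the $a$'s by planes perpendicular to the first axis. Store the $b$'s by planes perpendicular to the second, and the parities $a\oplus b$ by planes perpendicular to the third.

Read $K$ random planes of each kind. We now know $a$ on the planes of the first kind. We also know $a$ along each line where planes of the other two kinds meet. Add the average over those planes to the average over those lines, and subtract the average over their intersection. The error is a product of two independent sampling errors, so it has order $1/K$ instead of $1/\sqrt K$.

Each further parity symbol will contribute another such factor. To keep blocks bounded, we cover the table with many overlapping small arrays that share their blocks.

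**Definition 3 (Box System).** A $(D,q)$-box system on a finite set $\Omega$ consists of $D$ partitions of $\Omega$ into *cells* and a random map $\varphi:\mathbb F_q^D\to\Omega$, such that:

- **(B1)** Every cell has at most $q^{2D(D-1)}$ elements.
- **(B2)** The image under $\varphi$ of each *slice* $\{y:y_i=a\}$ lies in one cell of the $i$th partition.
- **(B3)** Each $\varphi(y)$ is uniform on $\Omega$. For every $g:\Omega\to\mathbb R$, the box mean $q^{-D}\sum_yg(\varphi(y))$ has variance at most $(8D/q)\,\mathbb E_\Omega\, g^2$.

**The Layout.** Fix positive integers $L,\kappa,\alpha$, and put $R=L+\kappa$ and $D=\alpha R$. Group the rows into $M=\lceil N/L\rceil$ stripes of $L$ rows, padding the last stripe. Encode each stripe with a systematic Reed–Solomon code of length $R$ over $\mathbb F_{2^w}$. This requires $2^w\ge R$, and any $L$ of the $R$ symbols then determine the stripe.

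Place the stripes at distinct points of a box system with $M\le|\Omega|<2M$. Index the $D$ coordinates by pairs $(j,i)\in[R]\times[\alpha]$. File $(j,i)$ lists the $j$th symbol of every stripe, cell by cell in partition $(j,i)$. Concatenate the files and cut the result into blocks.

For $j\le L$, let $g_j:\Omega\to\mathbb R$ give the query value of the $j$th row of each stripe. It is zero on padding and on unused points.

**Algorithm 1: BoxSample** (with parameter $K$)

- **Stage 1 [Choose a Box].** Draw $\varphi$.
- **Stage 2 [Read Slices].** For each $j\in[R]$, draw $K$ independent uniform pairs $(i,a)\in[\alpha]\times\mathbb F_q$. For each pair, read from file $(j,i)$ the cell containing the image of the slice $\{y_{j,i}=a\}$.
- **Stage 3 [Cancel Errors].** Output $\frac{|\Omega|}N\sum_{j\le L}A_j(g_j\circ\varphi)$, where $A_j$ is the signed measure defined in (2) below.

### 3.2 Stage 1: Choosing a Box

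We use groups of elementary matrices as in [8, 9], and the method of angles between subgroups from [10, 8]. We prove the estimate we need directly.

**Lemma 1 (Box Systems Exist).** Let $D\ge2$ and $M\ge1$ be integers, and let $q\ge16$ be a power of two. There is a $(D,q)$-box system with $M\le|\Omega|<2M$.

*Proof.* **The group.** Work with $2D\times2D$ matrices over $\mathbb F_q[z]/(z^s)$, where $s\ge3$. Take indices modulo $2D$. Write $e_{ij}(c)=I+cE_{ij}$, and let
$$u_i(a)=e_{i,i+1}(az),\qquad U_i=\{u_i(a):a\in\mathbb F_q\},\qquad G=\langle U_1,\dots,U_{2D}\rangle .$$
All elements of $G$ are congruent to $I$ modulo $z$, so $G$ is a finite 2-group. The groups $U_i$ and $U_j$ commute unless $j=i\pm1$. Let $O$ be the product of the odd-indexed $U_i$, which has order $q^D$.

For distinct $i,j,k$, we have $[e_{ij}(c),e_{jk}(c')]=e_{ik}(cc')$. Start from $e_{12}(z)$ and advance the second index by one, or by two when it must skip the index 1. This shows that $G$ contains $e_{1,1+k}(z^k)$ for every positive $k<s$ not divisible by $2D$. We may therefore choose $s$ so that $[G:O]\ge M$.

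For $j\in[D]$, let $H_j=\langle U_i:i\ne2j\rangle\supseteq O$. Renumber the indices cyclically so that $2j+1$ comes first. Then $H_j$ lies in the group of matrices $I+\sum_{a<b}c_{ab}z^{b-a}E_{ab}$ with $c_{ab}\in\mathbb F_q$. Hence
$$[H_j:O]\le q^{D(2D-1)-D}=q^{2D(D-1)}.$$

**The system.** A finite 2-group has a chain of normal subgroups from $1$ to $G$, each of index two in the next. As $\Gamma$ runs through this chain, $[G:\Gamma O]$ falls to 1, by a factor of at most two per step. Choose $\Gamma$ with $M\le[G:\Gamma O]<2M$.

Let $\Omega=G/\Gamma O$, and let the cells of the $j$th partition be the left cosets of $\Gamma H_j$. This gives (B1). For uniform $h\in G$, put
$$\varphi(y)=h\,u_2(y_1)u_4(y_2)\cdots u_{2D}(y_D)\,\Gamma O .$$
The even-indexed groups commute, so the slice $y_j=a$ maps into $h\,u_{2j}(a)\Gamma H_j$. This gives (B2). Each $\varphi(y)$ is uniform, so it remains to bound the variance in (B3).

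**Two neighboring subgroups.** On $L^2(G)$, let $P_i$ be the orthogonal projection that averages over right multiplication by $U_i$. Put $Q_i=I-P_i$ and $\lambda=q^{-1/2}$. We claim that
$$\|[P_i,P_{i+1}]\|\le\lambda,\qquad Q_iQ_{i+1}+Q_{i+1}Q_i\succeq-\lambda(Q_i+Q_{i+1}).\tag{1}$$

The commutator of $u_i(a)$ and $u_{i+1}(b)$ is $e_{i,i+2}(abz^2)$. These commutators form a subgroup that commutes with $U_i$ and $U_{i+1}$. Decompose $L^2(G)$ according to the characters $\chi$ of this subgroup. Where $\chi$ is trivial, the two projections commute and (1) holds.

Suppose $\chi$ is nontrivial and $v$ is fixed by $U_i$. Then $u_i(a)$ multiplies $u_{i+1}(b)v$ by $\chi(ab)$. Averaging over $a$ gives zero unless $b=0$. Thus $P_iP_{i+1}P_i=P_i/q$ on this component, and $\|P_iP_{i+1}\|\le\lambda$ there.

Any two orthogonal projections satisfy $\|[P,P']\|\le\|PP'\|$ and $\|P+P'\|\le1+\|PP'\|$. The first inequality gives the first part of (1). The second gives $(Q_i+Q_{i+1})^2\succeq(1-\lambda)(Q_i+Q_{i+1})$, which is the second part.

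**The variance.** Let $Q=\sum_iQ_i$. Non-neighboring $Q_i$ commute, so (1) gives $Q^2\succeq(1-2\lambda)Q\succeq Q/2$. The kernel of $Q$ consists of the constants. Hence $Q\succeq I/2$ on functions of mean zero.

Lift $g$ to $G$ and subtract its mean, obtaining $g_0$. The centered box mean is $v(h)$, where $v=Pg_0$ and $P=\prod_{i\text{ even}}P_i$. For even $i$, we have $Q_iv=0$. For odd $i$, we have $P_ig_0=g_0$, so $Q_iv=[P,P_i]g_0$. Only two factors of $P$ fail to commute with $P_i$, so $\|Q_iv\|\le2\lambda\|g_0\|$. Therefore
$$\|v\|^2\le2\langle v,Qv\rangle=2\sum_{i\text{ odd}}\|Q_iv\|^2\le\frac{8D}q\|g_0\|^2.\qquad\blacksquare$$

### 3.3 Stage 2: Reading Slices

View the box as a product of $R$ factors $\mathbb F_q^\alpha$, one for each code symbol. On factor $j$, let $\mu_j$ be the uniform measure. Let $\hat\mu_j$ be the average of the uniform measures on the $K$ chosen slices, and put $\Delta_j=\hat\mu_j-\mu_j$. For $V\subseteq[R]$, define
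$$\Delta_V=\bigotimes_{j\in V}\Delta_j\otimes\bigotimes_{j\notin V}\mu_j .$$
We identify a measure with integration against it. In particular, $\Delta_\emptyset\, g$ is the box mean.

Every function on the box has an orthogonal Hoeffding decomposition $g=\sum_Vg^V$ [7]. The component $g^V$ is obtained by centering in each factor in $V$ and averaging over the other factors. Norms are taken under the uniform probability measure.

**Lemma 2 (Errors Multiply).** Let $\gamma=1/(\alpha K)$. For nonempty $V$,
$$\mathbb E\,\Delta_Vg=0,\qquad\mathbb E(\Delta_Vg)^2\le\gamma^{|V|}\|g^V\|^2 .$$
If $V\ne V'$, then $\Delta_Vg$ and $\Delta_{V'}g'$ are uncorrelated for all $g,g'$.

*Proof.* Consider a function on one factor. Its centered conditional means given the $\alpha$ individual coordinates are mutually orthogonal projections of it. The mean over one random slice therefore has variance at most $1/\alpha$ times the variance of the function. Averaging $K$ slices improves this factor to $\gamma$.

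Thus the quadratic form $g\mapsto\mathbb E(\Delta_jg)^2$ is positive semidefinite and is at most $\gamma$ times the centering projection. The $\Delta_j$ are independent, so the form for $\Delta_V$ is a tensor product, and the bound follows. The remaining claims hold because each $\Delta_j$ has mean zero. ∎

### 3.4 Stage 3 and Overall Proof of Correctness

For $j\le L$, define
$$A_j=\hat\mu_j\otimes\bigotimes_{i\ne j}\mu_i\;-\sum_{\substack{S\subseteq[R]\setminus\{j\}\\|S|<\kappa}}(-1)^{|S|}\bigotimes_{i\in S\cup\{j\}}\Delta_i\otimes\bigotimes_{i\notin S\cup\{j\}}\hat\mu_i .\tag{2}$$
The first term is ordinary block sampling of data symbol $j$. The second estimates the error of the first by a randomized form of Smolyak's formula [6].

**Lemma 3 (Stage 3 Correctness).** Each $A_j(g_j\circ\varphi)$ can be computed from the cells read. If $8\gamma\le1$, then for any functions $h_1,\dots,h_L$ on the box, the error $\sum_j(A_jh_j-\Delta_\emptyset h_j)$ has mean zero and variance at most
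$$\frac{(8\gamma)^{\kappa+1}}{32}\sum_j\|h_j\|^2 .$$

*Proof.* If factor $i$ of a point lies in the support of $\hat\mu_i$, then we have read symbol $i$ of the stripe at that point. On the support of the first term of (2), we have therefore read row $j$ itself. Every other term has at least $R-\kappa=L$ factors $\hat\mu_i$. On its support, we can decode the whole stripe.

Now substitute $\hat\mu_i=\mu_i+\Delta_i$. The first term becomes $\Delta_\emptyset+\Delta_{\{j\}}$. In the sum, a set $V\ni j$ of size $v$ receives the coefficient
$$c_v=\sum_{s<\kappa}(-1)^s\binom{v-1}s .$$
We have $c_1=1$, and $c_v=(-1)^{\kappa-1}\binom{v-2}{\kappa-1}$ for $v\ge2$. So the terms $\Delta_{\{j\}}$ cancel, and $c_v=0$ for $2\le v\le\kappa$. The total error is
$$-\sum_{|V|>\kappa}c_{|V|}\,\Delta_V\Big(\sum_{j\in V\cap[L]}h_j\Big).$$
By Lemma 2 and Cauchy–Schwarz, it has mean zero and variance at most
$$\sum_{|V|>\kappa}c_{|V|}^2\,|V|\,\gamma^{|V|}\sum_j\|h_j^V\|^2 .$$
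Finally, $c_v^2v\le4^{v-2}2^{v-1}=8^v/32$, and $\sum_V\|h_j^V\|^2=\|h_j\|^2$. ∎

**Theorem 1.** Let $q\ge16$ be a power of two. Suppose $\alpha K\ge8$, $2^w\ge R$ and $B\ge q^{2D(D-1)}$. Then the layout has storage ratio $\alpha(1+\kappa/L)$, and BoxSample reads at most $2RK$ blocks. Its output is unbiased, with variance at most
$$\left[\frac1{8L}\Big(\frac8{\alpha K}\Big)^{\kappa+1}+\frac{32D}q\right]\frac1N\sum_ef_e^2 .$$

*Proof.* The files contain $DM\le DN/L+B$ symbols, which gives the storage bound. Each of the $RK$ cells read is contiguous and has at most $B$ symbols, so it meets at most two blocks.

Given $\varphi$, Lemma 3 shows that $\sum_jA_j(g_j\circ\varphi)$ is unbiased for the box mean of $\sum_jg_j$. By (B3), the output is then unbiased for $\bar f$. By Lemma 3, (B3) and the law of total variance, its variance is at most
$$\frac{|\Omega|^2}{N^2}\left[\frac{(8\gamma)^{\kappa+1}}{32}+\frac{8DL}q\right]\sum_j\mathbb E_\Omega\, g_j^2 .$$
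Now use $\sum_j\mathbb E_\Omega\, g_j^2=|\Omega|^{-1}\sum_ef_e^2$ and $|\Omega|\le4N/L$. ∎

**Theorem 2 (Upper Bound).** There is an absolute constant $C$ with the following property. Let $\rho\ge1$, $m\ge1$ and $\tau=\tau(m,\rho)$. Suppose
$$w\ge\log_2(9m),\qquad N\ge B\ge(2\rho m)^{C\rho^2\tau^2}.$$
Then some linear layout with storage ratio $\rho$ achieves Guarantee 1 with at most $288\tau$ nonadaptive reads.

*Proof.* Suppose first that $\eta m\le1$, so that $\tau\ge m\ln2$. Store the table plainly. The sum over one random block, multiplied by $n/N$, is unbiased and has second moment at most $\frac2N\sum_ef_e^2$. Averaging $\lceil2m\rceil$ such estimates suffices.

Otherwise, take $K=16$ and choose the code as follows.

- If $\eta<1$, take $\alpha=1$, $\kappa=\lceil\log_2(1+\eta m)\rceil$ and $L=\lceil\kappa/\eta\rceil$. Then $R\le3\kappa/\eta\le9\tau$ and $L(2\alpha)^{\kappa+1}\ge m$.
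- If $\eta\ge1$, take $\alpha=\lfloor\rho/2\rfloor$ and $L=\kappa=\lceil2\tau\rceil$. Then $R\le6\tau$. Since $2\alpha\ge\sqrt\rho$, we have $(2\alpha)^{\kappa+1}\ge\rho^\tau\ge m$.

In both cases, the storage ratio is at most $\rho$ and $D\le9\rho\tau$. Choose a power of two $q\in[64Dm,128Dm)$. For large enough $C$, Theorem 1 applies, and each term in its bracket is at most $1/(2m)$. ∎

**Smaller Blocks.** Fixing the code gives a polynomial gain from polynomially large blocks.

**Corollary 1.** Fix $L,\kappa\ge1$, let $2^w\ge L+\kappa$, and let $B$ exceed a constant depending on $L$ and $\kappa$. A single layout with storage ratio $1+\kappa/L$ achieves Guarantee 1, for every $m\ge1$, with
$$O_{L,\kappa}\big(m^{1/(\kappa+1)}+m/B^{c}\big)$$
reads, where $c=c(L,\kappa)>0$. Updating a row changes at most $\kappa+1$ blocks.

*Proof.* Take $\alpha=1$ and the largest power of two $q$ with $q^{2D(D-1)}\le B$. Put $m_0=q/(64D)\ge1$. For $m\le m_0$, apply Theorem 1 with $K=\lceil8m^{1/(\kappa+1)}\rceil$. For larger $m$, average $\lceil m/m_0\rceil$ independent runs of effective size $m_0$. An update changes one data symbol and $\kappa$ parity symbols. ∎

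## 4 Optimality of BoxSample

The lower bound has three steps:

1. Erasing blocks at random destroys many rows with noticeable probability.
2. These losses can be made nearly independent across rows.
3. The losses define a random query whose mean is hidden from any $t$ reads.

Throughout, $W$ contains each block independently with probability $p$. In Sections 4.1 and 4.2, we set
$$m=\varepsilon^{-2},\qquad\bar\eta=\eta+1/m,\qquad\zeta=32\bar\eta,\qquad p=\frac1{1+\zeta},$$
and assume
$$\varepsilon\le1/40,\qquad\rho\le m,\qquad w\ge32+2/\bar\eta,\qquad N\ge Bm^{12}.\tag{3}$$

### 4.1 Random Erasures Destroy Rows

Comparing what a random part of a codeword can hold with what it can decode is an idea of Katz and Trevisan [13]. We need a version that remains sharp when $\eta$ is small.

**Lemma 4 (Many Fragile Rows).** There is a table $x$ such that, for every set $W_0$ of at most $N/(mB)$ blocks, at least $N/2$ rows satisfy
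$$\mathbb P\big(e\notin\mathrm{Rec}_x(W\cup W_0)\big)>\frac{1-p}2 .$$

*Proof.* Suppose not. Then every table has a set $W_0$ for which the inequality fails on a set $A$ of more than $N/2$ rows. Since $n\le2mN/B$, there are at most $(6m^2)^{N/(mB)}\le2^N$ choices of $W_0$. So one pair $(A,W_0)$ serves at least a $4^{-N}$ fraction of all tables.

Let $X$ be uniform on those tables, and let $Y=\mathrm{Enc}(X)$. Measure entropy in units of $w$ bits, and put $\lambda=2N/w$. Then
$$\mathsf H(X)\ge N-\lambda,\qquad a:=\mathsf H(X_A)\ge|A|-\lambda .$$
Let $\mathcal I$ be the mutual information between $X_A$ and $Y_{W\cup W_0}$, averaged over $W$.

A recovered row has no remaining entropy, and any other row has at most one unit. Hence
$$\mathcal I\ge a-\tfrac12(1-p)|A| .$$

For an upper bound, first note that
$$\mathbb E_W\mathsf H(Y_{W\cup W_0})\le B(pn+|W_0|)\le p\rho N+2N/m .$$
The chain rule and injectivity of the encoding give
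$$\mathbb E_W\mathsf H(Y_W\mid X_A)\ge p\sum_b\mathsf H(Y_b\mid Y_{<b},X_A)=p\,\mathsf H(X\mid X_A)\ge p(N-\lambda-a).$$
Subtracting, we obtain $\mathcal I\le p(\eta N+\lambda+a)+2N/m$.

Combine the two bounds and divide by $1-p=\zeta p$. Since $\lambda\le\min(N/16,\bar\eta N)$,
$$\frac{|A|}2\le\lambda+\frac{\eta N+\lambda+2N/m}\zeta+\frac{2N}m\le\frac N{16}+\frac{3N}{32}+\frac N{16}<\frac N4 .$$
This contradicts $|A|>N/2$. ∎

### 4.2 Making the Losses Nearly Independent

**Definition 4 (Loss System).** Fix a table $x$. A $(t,p,\nu)$-loss system on a set $\mathcal E$ of rows is a family of $\{0,1\}$-valued functions $\ell_e(W)$, for $e\in\mathcal E$, such that:

- **(L1)** $\ell_e(W)=0$ whenever $W$ contains a set $T$ with $|T|\le t$ and $e\in\mathrm{Rec}_x(T)$.
- **(L2)** $\mathbb E\,\ell_e\ge\nu$.
- **(L3)** $\sum_{e,e'\in\mathcal E}|\mathrm{Cov}(\ell_e,\ell_{e'})|\le\nu\varepsilon^2N^2/50$.

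**Lemma 5 (Loss Systems Exist).** Suppose $1\le t\le m$ and $p^{-t}\le m$. Then the table of Lemma 4 has a loss system on $\lceil N/2\rceil$ rows, with $\nu=(1-p)/4$.

*Proof.* **One row.** Fix $W_0$ and a row $e$ satisfying the inequality of Lemma 4. Consider the family
$$\mathcal F=\{T\setminus W_0:\ |T|\le t,\ e\in\mathrm{Rec}_x(T)\}.$$
We define $\ell_e$ by a decision tree that tests blocks for membership in $W$. The construction uses the dichotomy between many disjoint sets and a small hitting set, familiar from circuit complexity [14].

As blocks are tested, discard the members of $\mathcal F$ that contain an absent block, and delete present blocks from the other members. With $s=\lceil m\ln m\rceil$, repeat the following:

1. If no member remains, output 1.
2. If some member is empty, or there are $s$ pairwise disjoint members, output 0.
3. Otherwise, test every block in a maximal disjoint subfamily.

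Step 3 tests fewer than $st$ blocks and meets every remaining member. It occurs at most $t$ times, so the depth is at most $st^2\le m^4$. No block of $W_0$ is tested.

The tree outputs 1 only if $W$ contains no member of $\mathcal F$, which proves (L1). The probability that $W$ contains no member exceeds $2\nu$. The probability that this happens and the tree outputs 0 is at most $(1-p^t)^s\le1/m\le\nu$. This proves (L2).

**Many rows.** Let $r_b(e)$ be the probability that the tree for $e$ tests $b$. The *load* of $b$ is the sum of $r_b(e)$ over the rows chosen so far.

Choose rows one at a time, always taking $W_0$ to be the set of blocks of load at least $m^5B$. The total load is at most $Nm^4$, so $|W_0|\le N/(mB)$. Lemma 4 therefore supplies a new row as long as fewer than $N/2$ have been chosen. No load ever exceeds $2m^5B$.

**Covariances.** We use a coupling as in [15]. Run the trees for $e$ and $e'$ on independent sets $W$ and $W'$. Let $W''$ agree with $W$ on the blocks tested by the first tree, and with $W'$ elsewhere. Then $W''$ has the same law as $W$. If the two runs test disjoint sets of blocks, both trees keep their outputs on $W''$. Hence
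$$|\mathrm{Cov}(\ell_e,\ell_{e'})|\le\sum_br_b(e)\,r_b(e').$$
Summing over $e$ and $e'$ gives the sum of the squared loads, which is at most $2m^9BN$. By (3) and $\nu\ge1/m$, this proves (L3). ∎

### 4.3 Hiding the Mean

The next lemma holds for every $p\in(0,1)$ and does not use (3).

**Lemma 6 (Loss Systems Force Reads).** Suppose $x$ has a $(t,p,\nu)$-loss system on at least $\beta N$ rows, where $\varepsilon\le\beta/20$ and $N\ge50/\varepsilon^2$. If Problem 1 can be solved on this layout with $t$ reads, then
$$p^{-t}-1\ge\frac{\nu\beta^2}{1200\,\varepsilon^2}.$$

*Proof.* **A random query.** Work in the finite-dimensional space $L^2$ of functions of $W$. Put $\psi_e=1-\ell_e/\mathbb E\,\ell_e$. Then $\mathbb E\,\psi_e=0$ and $\|\psi_e\|^2\le1/\nu$.

Let $\mathbf g$ be a standard Gaussian vector in this space. For $e\in\mathcal E$, define
$$F_e=\theta+\sqrt\nu\,\langle\psi_e,\mathbf g\rangle+\xi_e .$$
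Here the $\xi_e$ are independent centered Gaussians, with variances chosen so that $F_e$ has variance one. Set $f_e=\mathbf 1\{F_e>0\}$ on $\mathcal E$, and $f_e=0$ elsewhere. We compare the hypotheses $\theta=0$ and $\theta=\theta_1:=20\varepsilon/\beta\le1$.

**A correct algorithm distinguishes the hypotheses.** For $e\ne e'$, the correlation of $F_e$ and $F_{e'}$ has absolute value at most $|\mathrm{Cov}(\ell_e,\ell_{e'})|/\nu$. Gebelein's inequality [16] states that applying functions to two jointly Gaussian variables cannot increase their absolute correlation. Thus (L3) gives
$$\mathrm{Var}\,\bar f\le\frac{N+\varepsilon^2N^2/50}{4N^2}\le\frac{\varepsilon^2}{100}.$$
So $\bar f$ is within $\varepsilon$ of its expectation $\frac{|\mathcal E|}N\Phi(\theta)$ with probability at least $0.99$, where $\Phi$ is the standard normal distribution function.

The two expectations differ by at least $\beta\theta_1/3>4\varepsilon$. A correct algorithm therefore identifies $\theta$ with probability at least $0.65$ under each hypothesis. By Pinsker's inequality, the KL divergence between its two transcript distributions is at least $0.18$.

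**A fixed set of reads reveals little.** Give the algorithm the table $x$ for free, and reveal $F_e$ itself for every recovered row of $\mathcal E$. For $|T|\le t$, put
$$h_T(W)=p^{-|T|}\,\mathbf 1\{W\supseteq T\}-1,\qquad\text{so that}\qquad\|h_T\|^2=p^{-|T|}-1 .$$
For every $e\in\mathcal E\cap\mathrm{Rec}_x(T)$, property (L1) gives
$$\langle\psi_e,h_T\rangle=\mathbb E[\psi_e\mid W\supseteq T]=1 .$$
On all the observed rows at once, increasing $\theta$ by $\theta_1$ thus has the same effect as shifting $\mathbf g$ by $\theta_1h_T/\sqrt\nu$. The two laws of the observations are mutually absolutely continuous, and their divergence satisfies
$$J(T)\le\frac{\theta_1^2\,(p^{-t}-1)}{2\nu}.$$

**Adaptivity does not help.** Fix $T\subseteq T'$. Given the observations from $T$, the new observations from $T'$ are Gaussian, with the same covariance under both hypotheses. Neither this covariance nor the difference of the conditional means depends on the observed values. The conditional divergence is therefore a constant, and by the chain rule it equals $J(T')-J(T)$.

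Each read is chosen using only past observations and independent coins. The increments telescope along every run, so the transcript divergence is $\mathbb E\,J(T_{\mathrm{final}})$. Comparing the bound on $J$ with $0.18$ proves the lemma. ∎

### 4.4 Overall Lower Bound

**Theorem 3 (Lower Bound).** Let $\varepsilon\le1/40$ and $\rho=1+\eta\ge1$. Suppose
$$w\ge32+\frac2{\eta+\varepsilon^2},\qquad N\ge B\varepsilon^{-24}.$$
For every layout with storage ratio $\rho$, Problem 1 requires $\Omega(\tau(\varepsilon^{-2},\rho))$ reads. The implied constant is absolute.

*Proof.* At least one read is needed. If $\rho>m$, then $\tau\le2$, and if $t>m$, then $t>\tau$. We may therefore assume (3) and $1\le t\le m$.

With $c=1/19200$, we claim that
$$p^{-t}-1\ge c\,(1-p)\,m .$$
This is immediate if $p^{-t}>m$. Otherwise it follows from Lemmas 5 and 6 with $\beta=1/2$.

Multiplying by $1+\zeta$ gives $(1+\zeta)^{t+1}\ge1+c\zeta m$. By concavity of the logarithm,
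$$2t\ge t+1\ge c\,\frac{\log(1+\zeta m)}{\log(1+\zeta)}\ge\frac c{32}\,\tau(m,1+\bar\eta).$$
If $\eta m\ge1$, then $\eta\le\bar\eta\le2\eta$, and so $\tau(m,1+\bar\eta)\ge\tau(m,\rho)/2$. If $\eta m<1$, then $\tau(m,1+\bar\eta)\ge(m\ln2)/2\ge\tau(m,\rho)/3$. ∎

Theorems 2 and 3 together give the formula in the abstract.

**Why Coding Is Needed.** Say that a block *depends on* row $e$ if, for some table, changing only that row changes the block.

**Corollary 2.** Suppose every block depends on at most $B'$ rows, and at least $\beta N$ rows each have at most $d$ dependent blocks. If $\varepsilon\le\beta/20$ and $N\ge50dB'\varepsilon^{-4}$, then Problem 1 requires
$$(t+1)^d\ge\frac{\beta^2}{2400\,\varepsilon^2}.$$

*Proof.* We may assume $(t+1)^d\le\varepsilon^{-2}$. Take $p=t/(t+1)$, so that $p^{-t}<3$. Let $\ell_e$ indicate that $W$ contains no block depending on $e$. Then (L1) and (L2) hold with $\nu=(t+1)^{-d}\ge\varepsilon^2$. Each $\ell_e$ is independent of all but at most $dB'$ of these functions, which gives (L3). Apply Lemma 6. ∎

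Suppose a layout of fixed storage ratio $\rho$ stores verbatim copies in fixed positions. Then a constant fraction of rows have at most $\lfloor\rho\rfloor$ copies. On large tables, it needs $\Omega_\rho(\varepsilon^{-2/\lfloor\rho\rfloor})$ reads. Corollary 2 also shows that the exponent $1/(\kappa+1)$ in Corollary 1 is optimal among layouts with $\kappa+1$ dependent blocks per row and bounded $B'$.

## 5 Application to Histogram Matching

In the Top-K-Similar problem of [1], a query assigns rows to candidates and to one of $b$ bins. The task is to return the $k$ candidates whose normalized histograms are closest to a target in $\ell_1$ distance. Two conditions must hold with probability at least $1-\delta$:

- *Separation.* No omitted candidate with selectivity at least $\sigma$ is closer to the target than a returned candidate by $\varepsilon$ or more.
- *Reconstruction.* Every returned histogram has $\ell_1$ error less than $\varepsilon$.

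We assume that $\varepsilon\le1$, that $\delta\le1/3$, and that at least $k$ candidates have selectivity at least $\sigma>0$. A row's candidate and bin are learned when it is recovered.

**Theorem 4.** Fix $\rho>1$, and put $m=400b/(\varepsilon^2\sigma^2\delta)$.

1. Under the hypotheses of Theorem 2 for this $m$, one layout answers every such query with $O_\rho\big(\log\frac b{\varepsilon\sigma\delta}\big)$ nonadaptive reads.
2. Under the hypotheses of Theorem 3, and for $\sigma\le1/3$, every layout needs $\Omega_\rho(\log(1/\varepsilon))$ reads. This holds for separation alone, with $k=1$, two bins and two candidates, even if every row's candidate is known in advance.

*Proof.* (1) The reads of the sampler do not depend on the query. One run therefore estimates the frequencies of all candidate–bin pairs. By Guarantee 1, the expected sum of squared errors is at most $1/m$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1-\delta$ every candidate's frequency vector has $\ell_1$ error at most
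$$\sqrt{b/(m\delta)}=\varepsilon\sigma/20 .$$

Replace negative estimates by zero, and retain the candidates of estimated mass at least $3\sigma/4$. These include every candidate of selectivity at least $\sigma$, and each has true mass at least $\sigma/2$. After normalization, each retained histogram has error at most $\varepsilon/5$. Returning the $k$ closest estimates satisfies both conditions.

(2) Use the hard instance from the proof of Theorem 3, in which $|\mathcal E|=\lceil N/2\rceil$ and $\theta_1=40\varepsilon$. Let the first candidate be $\mathcal E$, with bins given by $f$. Let the second consist of the other rows, with a fraction within $\varepsilon$ of $\frac12+6\varepsilon$ in bin 1. The target puts all its mass on bin 1.

With probability at least $0.99$, the first candidate's fraction in bin 1 is at most $\frac12+2\varepsilon$ when $\theta=0$, and at least $\frac12+11\varepsilon$ when $\theta=\theta_1$. An answer satisfying separation thus identifies $\theta$ with probability at least $0.65$. This is the only use of correctness in Lemma 6, so the proof of Theorem 3 applies unchanged. ∎

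## 6 Related Work

**Block-Level Sampling.** Chaudhuri, Das and Srivastava [2] study how correlation within blocks affects database statistics. PilotDB [4] provides error guarantees for block sampling in existing systems. Like [3], these works take the layout as given. For a query independent of the layout, the shuffle used in [1] needs only $O(1+m/B)$ reads and is preferable to our construction.

**Samplers.** The cost of sampling has classically been measured in individual evaluations and random bits [17, 18]. We count blocks and restrict storage instead. Hu, Qiao and Tao [5] study the external-memory cost of returning independent samples, which is a stronger requirement than estimating a mean.

**Codes in Place of Copies.** Batch codes [12] and codes for private information retrieval [11] obtain some benefits of replication with less storage. Their users request specified symbols. Our sampler may choose which rows to recover, and it uses the code to cancel statistical error.

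**Redundancy in External Memory.** Indexability theory [19] relates storage redundancy to access cost when records are indivisible. Iacono and Pătraşcu [20] showed that dictionaries can benefit from dropping that assumption. Theorem 2 and Corollary 2 show an exponential benefit for worst-case sampling from large blocks.

## 7 Conclusion and Future Work

For large blocks and queries evaluated on decoded rows, we determined the tradeoff between storage and worst-case sampling cost. Up to constant factors in $t$, reading $t$ blocks is worth $1+\rho+\dots+\rho^{t-1}$ independent rows.

The main open question is the block size. We do not know whether polynomially large blocks allow logarithmically many reads with linear storage. We also have not determined the optimal dependence of histogram matching on $b$, $\sigma$ and $\delta$.
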